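# Generalized Pareto Copulas: How High Must the Threshold Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Pareto copula (GPC) equals $1-\|\mathbf 1-\mathbf u\|_D$ above some threshold $1-\varepsilon$. We ask how large $\varepsilon$ can be if all $k$-dimensional margins of a $d$-dimensional copula have this form. For the logistic norm $\|\cdot\|_p$ the answer has the exact order $\min(d,k^2\log d)^{-1/p}$, uniformly in $2\le k\le d$. For pairs it is asymptotically $(\pi/\log d)^{1/p}/\Gamma(1-1/p)$.

For an arbitrary $D$-norm we bound $\varepsilon$ by a Szegő integral. It follows that no GPC with a real analytic $D$-norm is conditionally iid, although the corresponding extreme value copula often is. For iid generators satisfying a tail condition, pairs admit a dimension-free threshold if and only if this integral converges.

## 1. Introduction and Preliminaries

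Let $\mathbf U=(U_1,\dots,U_d)$ be a random vector (rv) with uniform margins on $(0,1)$, so that its distribution function is a copula. A *$D$-norm* has the form $\|\mathbf x\|_D=E(\max_i|x_i|Z_i)$, where the *generator* $\mathbf Z$ has nonnegative components with mean one. The rv $\mathbf U$ follows a *generalized Pareto copula* (GPC) if, for some $\varepsilon>0$,
$$P(\mathbf U\le\mathbf u)=1-\|\mathbf 1-\mathbf u\|_D,\qquad \mathbf u\in[1-\varepsilon,1]^d.\tag{1}$$

These copulas go back to Aulbach et al. (2012). Falk et al. (2018) characterize them by exceedance stability and use (1) to estimate small probabilities. Their estimator gains from a low threshold, and their case study selects one separately for pairs, for triples and for the whole vector. They construct GPC from bounded generators and point out that the usual logistic and Hüsler–Reiss generators are unbounded.

This suggests a question that precedes any data: how low a threshold is possible at all?

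**Definition 1.1.** Let $2\le k\le d$, and let $\|\cdot\|_D$ be a permutation invariant $D$-norm on $\mathbb R^k$. We denote by $\varepsilon(k,d)$ the largest $\varepsilon\in[0,1]$ for which there is a copula on $\mathbb R^d$ whose $k$-dimensional margins all equal $1-\|\mathbf 1-\mathbf u\|_D$ on $[1-\varepsilon,1]^k$.

The maximum exists by compactness of the set of copulas. It is nonincreasing in $d$, with limit $\varepsilon(k,\infty)$. For a consistent family of norms, such as $\|\cdot\|_p$, it is also nonincreasing in $k$. Random permutation of the coordinates, compactness and de Finetti's theorem show that $\varepsilon(k,\infty)>0$ iff some GPC with the given norm is *conditionally iid*.

The case $k=d$ is elementary: $\varepsilon(d,d)=1/\|\mathbf 1\|_D$. Our main result covers all $k$ for the logistic norm with $1<p<\infty$:
$$\varepsilon(k,d)\asymp\min(d,k^2\log d)^{-1/p},\qquad \varepsilon(2,d)\sim\frac1{\Gamma(1-1/p)}\Big(\frac{\pi}{\log d}\Big)^{1/p}.$$
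Here $\asymp$ means equality up to constant factors. Thus even the pairs force the threshold to tend to one. The reason is the divergence of a logarithmic integral, and it applies to every real analytic $D$-norm.

The closest earlier work concerns extreme value copulas. Mai (2018b) represents those that extend to exchangeable max-stable sequences, and Mai and Scherer (2019) show that exchangeability does not suffice. Every iid generator yields a conditionally iid extreme value copula (Mai 2018a). We show that the analogous statement for GPC is false. A general abstract criterion for extendibility is due to Konstantopoulos and Yuan (2019).

Embrechts et al. (2016) and Janßen et al. (2022) relate tail dependence coefficients to scaled moments of Bernoulli vectors. Milek (2026) finds the admissible thresholds for a complete family of such coefficients. Coefficients at one threshold cannot detect our obstruction for pairs, because independent events of probability $\chi$ realize the coefficient $\chi$ with $\varepsilon=\chi$ in every dimension. Finally, Linial and Nisan (1990) show that the $k$-fold intersections of $d$ arbitrary events determine the probability of their union up to a constant factor once $k$ has order $\sqrt d$, and not before. In our problem the transition occurs at $\sqrt{d/\log d}$.

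Section 2 restates the question in terms of measures. Section 3 proves the general bound, and Section 4 a converse. Section 5 treats the logistic norm.

## 2. Introducing Feasible Measures

Put $S=[0,1]\cup\{\infty\}$, with $\infty$ an isolated point, and $\boldsymbol\infty=(\infty,\dots,\infty)$. To *censor* a number means to replace it by $\infty$ if it exceeds one. We call a finite measure $\Pi$ on $S^d$ *feasible* if
$$\Pi\{\mathbf x: x_i\le v_i\text{ for some }i\in T\}=\|\mathbf v\|_D,\qquad |T|=k,\ \mathbf v\in[0,1]^T.\tag{2}$$
These equations determine the $k$-dimensional margins of $\Pi$, except for their mass at $\boldsymbol\infty$.

**Lemma 2.1.** *We have $1/\varepsilon(k,d)=\inf\{\Pi(S^d):\Pi\text{ feasible}\}$.*

*Proof.* Let $\mathbf U$ follow a copula as in Definition 1.1, with $\varepsilon>0$. The law of the censored rv $(\mathbf 1-\mathbf U)/\varepsilon$, divided by $\varepsilon$, is feasible.

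Conversely, let $\Pi$ be feasible, put $\varepsilon=1/\Pi(S^d)\le1$, and let $\mathbf X$ have the law $\varepsilon\Pi$. Put $U_i=1-\varepsilon X_i$ if $X_i\le1$, and draw $U_i$ uniformly from $(0,1-\varepsilon)$ otherwise. By (2), $\mathbf U$ follows a copula with the required margins. ∎

Suppose that our norm is a margin of a permutation invariant $D$-norm on $\mathbb R^d$ with generator $\mathbf Z$. Integrate the law of the censored rv $(s/Z_i)_{i\le d}$ over $s>0$ and delete the point $\boldsymbol\infty$. The result is feasible, and therefore
$$\varepsilon(k,d)\ge 1/E\big(\max\nolimits_{i\le d}Z_i\big).\tag{3}$$
For $k=d$ equality holds, by (2) with $\mathbf v=\mathbf 1$. This is the familiar normalization of the exponent measure.

## 3. A Spectral Bound for the Threshold

The Cauchy law $\lambda(d\omega)=d\omega/\big(2\pi(1/4+\omega^2)\big)$ has the characteristic function $e^{-|t|/2}$. Hence
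$$\min(a,b)=\int a^{1/2+\mathrm i\omega}\,b^{1/2-\mathrm i\omega}\,\lambda(d\omega),\qquad a,b\ge0.$$
This identity is well known; see, e.g., Vedaldi and Zisserman (2012). For a bivariate $D$-norm put
$$\varphi_D(\omega)=E\big(Z_1^{1/2+\mathrm i\omega}Z_2^{1/2-\mathrm i\omega}\big).$$
Then $|\varphi_D|\le1$ and, for $x,y\ge 0$,
$$x+y-\|(x,y)\|_D=E\min(xZ_1,yZ_2)=\int x^{1/2+\mathrm i\omega}y^{1/2-\mathrm i\omega}\varphi_D(\omega)\,\lambda(d\omega).\tag{4}$$
Thus $\varphi_D$ does not depend on the choice of the generator, and it is real if the norm is permutation invariant.

The next result needs no symmetry. It combines Szegő's theorem with positive definiteness, a classical test for extendibility (cf. Shaked 1977).

**Theorem 3.1.** *Suppose that each pair $(U_j,U_l)$, $1\le j\ne l\le d$, satisfies (1) with a $D$-norm $D_{jl}$ and a common $\varepsilon>0$. Put $\Phi=d^{-2}\big(d+\sum_{j\ne l}\varphi_{D_{jl}}\big)$. Then $\Phi\ge0$ and*
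$$\varepsilon\le\exp\Big(\int\log\Phi\,d\lambda\Big).$$

*Proof.* Put $N(x)=d^{-1}\sum_j1(U_j>1-\varepsilon x)$ for $x\in(0,1]$. Then $EN(x)=\varepsilon x$ and, by (4),
$$E\big(N(x)N(y)\big)=\varepsilon\int x^{1/2+\mathrm i\omega}y^{1/2-\mathrm i\omega}\,\Phi\,d\lambda.$$
Let $f(z)=\int x^z\kappa(dx)$, where $\kappa$ is a locally finite complex measure on $(0,1]$ with $\int x^{1/2}|\kappa|(dx)<\infty$. The inequality $|E\int N\,d\kappa|^2\le E|\int N\,d\kappa|^2$ reads
$$\varepsilon|f(1)|^2\le\int|f(1/2+\mathrm i\omega)|^2\,\Phi\,d\lambda.\tag{5}$$
The constant $1$ is such a function $f$, and so is $z^{-n}=\int_0^1x^{z-1}(-\log x)^{n-1}dx/(n-1)!$. Hence (5) holds for all polynomials in $\zeta=1-1/z$.

The map $z\mapsto\zeta$ sends $\{\operatorname{Re}z>1/2\}$ onto the unit disc, the point $1$ to $0$, and $\lambda$ to the uniform law on the circle. By (5) and the Fejér–Riesz theorem, $\Phi$ has a nonnegative integral against every nonnegative trigonometric polynomial. So $\Phi\ge0$.

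Szegő's theorem (Grenander and Szegő 1958, Chapter 3) states that the infimum of the right side of (5), over polynomials in $\zeta$ with value one at $\zeta=0$, equals $\exp(\int\log\Phi\,d\lambda)$. ∎

In particular, whenever $\varepsilon(2,d)>0$,
$$\log\varepsilon(2,d)\le\int\log\Big(\frac1d+\Big(1-\frac1d\Big)\varphi_D\Big)\,d\lambda.\tag{6}$$

**Corollary 3.2.** *If $\varepsilon(2,\infty)>0$, then $\varphi_D\ge0$ and $\int\log\varphi_D\,d\lambda\ge\log\varepsilon(2,\infty)$. If $\|\cdot\|_D$ is real analytic near $(1,1)$, then $\varepsilon(2,\infty)=0$.*

*Proof.* The first assertion follows from Theorem 3.1 and monotone convergence as $d\to\infty$.

For the second we may assume $\varphi_D\ge0$. Equation (4) at $(e^{t/2},e^{-t/2})$ shows that the Fourier transform of $\varphi_D\,d\lambda$ is analytic at $t=0$. A finite measure with this property has an exponential moment (Lukacs 1970, Chapter 7), say $\int e^{a|\omega|}\varphi_D\,d\lambda<\infty$ with $a>0$. But $\log\varphi_D\le e^{a|\omega|}\varphi_D-a|\omega|$ and $\int|\omega|\,d\lambda=\infty$. Thus $\int\log\varphi_D\,d\lambda=-\infty$. ∎

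**Example 3.3.** For $\|\cdot\|_1$ we have $\varphi_D=0$, and (3) and (6) give $\varepsilon(2,d)=1/d$.

For iid $Z_i$ that are uniform on $(0,2)$ we have $\varphi_D=2/(9/4+\omega^2)$ and $\int\log\varphi_D\,d\lambda=-\log2$. Again the bounds agree, and $\varepsilon(2,\infty)=1/2$.

For the Hüsler–Reiss norm generated by iid log-normal $Z_i$ with $\operatorname{Var}(\log Z_i)=\sigma^2>0$, we have $\varphi_D=\exp(-\sigma^2(1/4+\omega^2))$. The two bounds yield, uniformly in $k$,
$$\frac{2\sigma}{\pi}+o(1)\le\frac{-\log\varepsilon(k,d)}{\sqrt{\log d}}\le\sqrt2\,\sigma+o(1).$$

## 4. Characterization of Dimension-Free Thresholds

From now on $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 4.1.** *Let $\|\cdot\|_D$ be generated by two independent copies of $Z$. Suppose that, for some $0\le a<b$ and $c_0>0$,*
$$E(Z^{1+b})<\infty,\qquad P(Z<s)\ge c_0s^a,\quad 0<s\le1.$$
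*Then*
$$\varepsilon(2,\infty)>0\iff\int\log\big|E(Z^{1/2+\mathrm i\omega})\big|\,\lambda(d\omega)>-\infty.$$

The function $M(z)=E(Z^{1+z})$ is bounded and analytic in the strip $-1<\operatorname{Re}z<b$, and it is positive on $(-1,b)$. We need a multiplier of a classical kind; cf. Koosis (1988).

**Lemma 4.2.** *Suppose that the preceding integral converges, and let $0<b'<b$. There is an analytic function $H$ on $\operatorname{Re}z>-7/8$, positive on the real axis, with $H(0)=1$ and $H(z)=O(|z|^{-2})$, such that $H/M$ is analytic and $O(|z|^{-2})$ on $-3/4\le\operatorname{Re}z\le b'$.*

*Proof.* Put $u=\log(\sup|M|/|M|)\ge0$ and $\kappa_n=\min_{|\omega-n|\le1/2}u(-1/2+\mathrm i\omega)$ for $n\in\mathbb Z$. Then $\kappa_n=\kappa_{-n}$ and $\sum\kappa_n/(1+n^2)<\infty$.

Fix $b''\in(b',b)$ and let $R_n=[-7/8,b'']\times[n-1,n+1]$. Map the strip conformally onto the unit disc, sending a point where $\kappa_n$ is attained to the origin. The image of $R_n$ lies in a smaller disc, and the derivative of the map is bounded away from zero on $R_n$, both uniformly in $n$. By Jensen's formula, the area integral of $u$ over $R_n$ and the number of zeros of $M$ in $R_n$ are therefore at most $C\kappa_n$.

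Consequently, the zeros with $-7/8<\operatorname{Re}z\le b''$ satisfy the Blaschke condition in $\operatorname{Re}z>-7/8$. They come in nonreal conjugate pairs, so their Blaschke product $B$ can be taken positive on the real axis. The function $\log|B/M|\le u$ is subharmonic for $-7/8<\operatorname{Re}z<b''$. By the mean value inequality, it is at most $C\kappa_n$ on $R_n'=[-3/4,b']\times[n-\frac12,n+\frac12]$.

Take
$$H(z)=\text{const}\cdot\frac{B(z)}{(z+1)^2}\exp\Big(-C'\sum_n\frac{\kappa_n}{z+1-\mathrm in}\Big).$$
The sum converges locally uniformly when $n$ and $-n$ are paired. All its terms have nonnegative real part, and the $n$-th has real part at least $c\kappa_n$ on $R_n'$. A large $C'$ gives the assertion. ∎

*Proof of Theorem 4.1.* The implication "$\Rightarrow$" is Corollary 3.2. For "$\Leftarrow$" it suffices to find a function $w>0$ on $(0,\infty)$ with
$$\int_0^\infty w^2\,ds<\infty,\qquad w(s)\ge P(Z\ge s),\qquad E\big(Zw(xZ)\big)=1\quad(0<x\le1).\tag{7}$$
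Indeed, define a probability measure $\mu_s$ on $S$ by $\mu_s(A)=P(s/Z\in A)/w(s)$ for $A\subset[0,1]$. Put $\Pi=\int\mu_s^{\otimes d}\,w(s)^2\,ds$. For $x,y\in[0,1]$ and $i\ne j$,
$$\Pi\{x_i\le x\}=E\int_0^{xZ}w\,ds=\int_0^xE\big(Zw(vZ)\big)\,dv=x,$$
$$\Pi\{x_i\le x,\ x_j\le y\}=\int_0^\infty P(xZ\ge s)P(yZ\ge s)\,ds=E\min(xZ_1,yZ_2).$$
So $\Pi$ is feasible, and its mass does not depend on $d$.

Choose $b'\in(a,b)$ and put
$$\rho(y)=\frac1{2\pi}\int(H/M)(\mathrm i\omega)\,e^{\mathrm i\omega y}\,d\omega.$$
This function is real. Shifting the contour gives $|\rho(y)|\le C\min(e^{-3y/4},e^{b'y})$, and $\int e^{-zy}\rho(y)\,dy=(H/M)(z)$ for $-3/4<\operatorname{Re}z<b'$. Moreover,
$$\eta(y):=E\big(Z\rho(y+\log Z)\big)=\frac1{2\pi}\int H(\mathrm i\omega)e^{\mathrm i\omega y}\,d\omega$$
has integral one. It vanishes for $y<0$, as one sees by shifting the contour to the right.

Let $\beta=0$ on $(-\infty,0]$ and $\beta'(t)=\min(\delta t,2/3)$ for $t\ge0$. Define
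$$w_0(e^t)=\int e^{-\beta(t-y)}\rho(y)\,dy.$$
For $t\le0$ we obtain $E(Zw_0(e^tZ))=\int e^{-\beta(t-y)}\eta(y)\,dy=1$. As $\int\rho=1$, we also have $|w_0(s)-1|\le\int_{y<\log s}|\rho|\le Cs^{b'}$ for $s\le1$.

Next, $e^{\beta(t)-\beta(t-y)}$ equals $\exp(\beta'(t)y+O(\delta y^2))$ and is at most $\max(1,e^{2y/3})$. Dominated convergence yields
$$\sup_t\big|e^{\beta(t)}w_0(e^t)-(H/M)(-\beta'(t))\big|\to0\qquad\text{as }\delta\downarrow0.$$
Since $H/M>0$ on $[-2/3,0]$, we can fix $\delta$ such that $w_0(s)\asymp\min(1,s^{-2/3})$.

Finally, put $w(s)=w_0(s/s_0)$ with $s_0\ge1$ large. The first and third conditions in (7) hold. For $s\le\sqrt{s_0}$,
$$1-w(s)\le C(s/s_0)^{b'}\le c_0\min(1,s^a)\le P(Z<s).$$
For $s>\sqrt{s_0}$, Markov's inequality gives $w(s)\ge cs^{-2/3}\ge1/s\ge P(Z\ge s)$. ∎

**Example 4.3.** Let $Z/2$ be Poisson distributed with mean $1/2$. The tail condition holds with $a=0$. In the series for $E(Z^{1/2+\mathrm i\omega})$, the first term is larger in modulus than all the others together. This unbounded generator therefore has $\varepsilon(2,\infty)>0$.

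## 5. A Case Study: The Logistic Norm

**Theorem 5.1.** *Let $\|\cdot\|_D=\|\cdot\|_p$ with $1<p<\infty$.*

*(i) As $d\to\infty$,*
$$\varepsilon(2,d)\sim\frac1{\Gamma(1-1/p)}\Big(\frac\pi{\log d}\Big)^{1/p}.$$

*(ii) There are $c,C>0$, depending only on $p$, such that*
$$c\le\varepsilon(k,d)\,\min(d,k^2\log d)^{1/p}\le C,\qquad 2\le k\le d.$$

Throughout this section $\alpha=1/p$ and $m=\log d$. Constants depend only on $p$, unless indicated otherwise.

### 5.1. Test functions

We replace each coordinate $x_i$ by $x_i^p$, which turns the right side of (2) into $(\sum v_i)^\alpha$. Let $Q_s$ be the censored exponential law, with density $se^{-sx}$ on $[0,1]$ and mass $e^{-s}$ at $\infty$. We write $E_s$ for expectation when $\mathbf X$ has the law $Q_s^{\otimes d}$. Put
$$\nu(ds)=\frac{\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}\,ds,\qquad s>0.$$
Since $\int(1-e^{-sv})\,\nu(ds)=v^\alpha$, the measure $\Pi_0=\int Q_s^{\otimes d}\,\nu(ds)$, with $\boldsymbol\infty$ deleted, is feasible. Its mass is $d^\alpha$.

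A *test function* is a function $W\ge0$ on $S^d$ with $W(\boldsymbol\infty)=1$ that is a finite sum of bounded measurable functions of at most $k$ coordinates each. We attach to it
$$G(s)=E_sW,\qquad J(W)=\int(1-G)\,d\nu.$$

**Lemma 5.2.** *We have $1/\varepsilon(k,d)=\sup_WJ(W)$.*

*Proof.* The function $1-W$ is a sum of functions of $k$ coordinates that vanish at $\boldsymbol\infty$. Every feasible $\Pi$ thus satisfies
$$J(W)=\int(1-W)\,d\Pi_0=\int(1-W)\,d\Pi\le\Pi(S^d).$$

Conversely, put $\gamma=\sup J\in[0,d^\alpha]$. Consider the linear span of the continuous functions of $k$ coordinates that vanish at $\boldsymbol\infty$. If $Y$ lies in this space and $t>\max Y$, then $1-Y/t$ is a test function. Hence $\int Y\,d\Pi_0\le\gamma\max Y$.

By the Hahn–Banach theorem, this functional extends to all continuous $Y$ on $S^d$ with the same bound. The extension is positive and takes the value $\gamma$ at $Y=1$. Its representing measure is feasible, and Lemma 2.1 applies. ∎

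The formula for $Q_s$ defines a complex measure $Q_z$ of total mass one for every $z\in\mathbb C$, so $G$ is entire. Write $x_-=\max(-x,0)$.

**Lemma 5.3.** *For $s\in[1,2]$ and $z\in\mathbb C$ we have $|G(z)|\le G(s)(1+9de^{2|z|})^k$. If $k=2$, then also*
$$|G(z)|\le C\,G(s)\,d\,(1+|z|)^2e^{2(\operatorname{Re}z)_-}.$$

*Proof.* The function $h=dQ_z/dQ_s-1$ has $Q_s$-mean zero, and $\|h\|_\infty\le9(1+|z|)e^{(\operatorname{Re}z)_-}\le9e^{2|z|}$. Expand $G(z)=E_s\big(W\prod_i(1+h(X_i))\big)$. Products of more than $k$ factors $h(X_i)$ are orthogonal to $W$, so
$$G(z)=\sum_{j\le k}a_j(h),\qquad a_j(h)=\sum_{|T|=j}E_s\Big(W\prod_{i\in T}h(X_i)\Big).$$
The first bound follows from $|a_j(h)|\le G(s)(d\|h\|_\infty)^j$.

Now let $k=2$, and let $g$ be real with $Q_s$-mean zero and $|g|\le1$. Then
$$F(\sigma)=E_s\Big(W\prod_i\big(1+\sigma_ig(X_i)\big)\Big),\qquad\sigma\in\{-1,1\}^d,$$
is a nonnegative polynomial of degree at most two. Its mean under the uniform law is $G(s)$. Bonami's inequality $\|F\|_4\le3\|F\|_2$ for polynomials of this degree (O'Donnell 2014, Chapter 9) and Hölder's inequality give $\|F\|_2\le9\|F\|_1=9G(s)$.

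By Parseval's identity and the Cauchy–Schwarz inequality, $|a_1(g)|$ and $|a_2(g)|$ are at most $9dG(s)$. As $a_1$ is linear and $a_2$ is a quadratic form, polarization in $\operatorname{Re}h$ and $\operatorname{Im}h$ completes the proof. ∎

**Lemma 5.4.** *Let $\Delta$ be the uniform distance on $[0,L]$ between $(1-G(s))/s$ and the polynomials of degree less than $2n$. Then*
$$J(W)\le L^{-\alpha}A_n+CL^{1-\alpha}\Delta,\qquad A_n:=\frac1{\Gamma(1-\alpha)}\prod_{j=1}^n\Big(1-\frac\alpha j\Big)^{-2}\sim\Gamma(1-\alpha)\,n^{2\alpha}.$$

*Proof.* By scaling we can take $L=1$. Let $s_j$ and $w_j>0$ be the nodes and weights of the $n$-point Gauss rule for $\alpha s^{-\alpha}ds$ on $[0,1]$. The rule is exact in degrees below $2n$. As $G\ge0$ and $\int_1^\infty\alpha s^{-1-\alpha}ds=1$,
$$\Gamma(1-\alpha)J(W)\le1+\sum w_j/s_j+C\Delta.$$
Write $\prod(1-s/s_j)=\sum_{l=0}^nb_ls^l$ and put $R(z)=\sum_{l=0}^nb_l/(z+l)$. This polynomial is orthogonal to all lower degrees, which means that $R(j-\alpha)=0$ for $1\le j\le n$. Since $b_0=1$, it follows that
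$$R(z)=\frac1z\prod_{j=1}^n\frac{1-z/(j-\alpha)}{1+z/j}.$$
The polynomial $-\sum_{l\ge1}b_ls^{l-1}$ equals $1/s_j$ at $s_j$. Applying the rule to it gives
$$1+\sum\frac{w_j}{s_j}=1-\alpha\sum_{l\ge1}\frac{b_l}{l-\alpha}=-\alpha R(-\alpha)=\prod_{j=1}^n\Big(1-\frac\alpha j\Big)^{-2}.$$
The asymptotic formula is Euler's limit for the gamma function. ∎

In upper bounds for $J$ we may assume $J(W)\ge0$, that is,
$$\int(G-1)_+\,d\nu\le\int(1-G)_+\,d\nu.\tag{8}$$

### 5.2. Determination of $\varepsilon(2,d)$

*Proof of the upper bound in (i).* The logistic norm is generated by iid Fréchet variables with parameter $p$, divided by $\Gamma(1-\alpha)$. Hence
$$\varphi_D(\omega)=|\Gamma(1-\alpha/2+\mathrm i\alpha\omega)|^2/\Gamma(1-\alpha).$$
The function
$$u(z)=2\operatorname{Re}\big[\log\Gamma(1-\alpha/2+\alpha z)-\alpha z\log(\alpha z)+\alpha z\big]-\log\Gamma(1-\alpha)$$
is harmonic for $\operatorname{Re}z>0$ and continuous up to the boundary. By Stirling's formula it is $O(\log(2+|z|))$. Its boundary values are $u(\mathrm i\omega)=\log\varphi_D(\omega)+\pi\alpha|\omega|$. Since $\lambda$ is the harmonic measure at $1/2$,
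$$\int u(\mathrm i\omega)\,\lambda(d\omega)=u(1/2)=\alpha-\alpha\log(\alpha/2)-\log\Gamma(1-\alpha).$$

The function $\Phi=1/d+(1-1/d)\varphi_D$ lies between $\max(e^{-m},\varphi_D)$ and twice this value. So $\log\Phi+\min(m,\pi\alpha|\omega|)$ is dominated by $|u(\mathrm i\omega)|+\log2$, and it converges pointwise to $u(\mathrm i\omega)$. Direct integration gives
$$\int\min(m,\pi\alpha|\omega|)\,d\lambda=\alpha\log\frac{2m}{\pi\alpha}+\alpha+o(1).$$
Thus (6) yields $\log\varepsilon(2,d)\le-\alpha\log(m/\pi)-\log\Gamma(1-\alpha)+o(1)$. ∎

*Proof of the lower bound in (i).* Let $k=2$, let $d$ be large, and let $W$ satisfy (8). Put
$$I=1+\int_0^\infty\frac{G(s)}{(1+s)^2}\,ds<\infty,\qquad g(z)=\frac1I\int_0^zG.$$
Some $s\in[1,2]$ has $G(s)\le9I$. The definition of $I$ and Lemma 5.3 therefore give
$$|g(s)|\le(1+s)^2\quad(s\ge0),\qquad|g(z)|\le C(1+|z|)^3e^{m+2(\operatorname{Re}z)_-}\quad(z\in\mathbb C).\tag{9}$$

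We interpolate between these two bounds. On the strip $0<\operatorname{Re}\theta<\pi/2$ put
$$z=\frac m\pi(\cos\theta-\sec\theta),\qquad F=\frac{2m}\pi(\theta+\tan\theta).$$
As $\operatorname{Re}\cos\theta>0$, the point $z$ avoids $[0,\infty)$. As also $|\sec\theta-\tan\theta|=|\tan(\pi/4-\theta/2)|\le1$, we have
$$2(\operatorname{Re}z)_-\le\frac{2m}\pi\operatorname{Re}\sec\theta\le\operatorname{Re}F+m.$$
Moreover, $|1+\sqrt{-z}|^2\ge1+|z|$. Hence $\Psi(\theta)=g(z)e^{-F}(1+\sqrt{-z})^{-6}$ is analytic and bounded on the strip.

On the left edge, $z\ge0$ and $\operatorname{Re}F=0$. On the right edge, apart from $\theta=\pi/2$, the point $z$ is imaginary and $\operatorname{Re}F=m$. By (9) and the Phragmén–Lindelöf principle, $|\Psi|\le C$ throughout, uniformly in $d$ and $W$.

Near $\theta=0$ we can invert $\sqrt{-z}=\sqrt{m/\pi}\,\sin\theta/\sqrt{\cos\theta}$. This gives $F=4\sqrt{m/\pi}\sqrt{-z}+O(m^{-1/2})$ for $|z|\le4$, and therefore
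$$|g(z)|\le C\exp\big(4\sqrt{m/\pi}\,|\operatorname{Im}\sqrt z|\big),\qquad|z|\le4.$$
Within distance $1/m$ of a point, $|\operatorname{Im}\sqrt z|$ changes by at most $m^{-1/2}$. Cauchy's estimate for $g''$ now shows that
$$|G'(z)|\le CIm^2\exp\big(4\sqrt{m/\pi}\,|\operatorname{Im}\sqrt z|\big),\qquad|z|\le3.\tag{10}$$

In particular, $(1-G(s))_+\le\min(1,CIm^2s)$. By (8),
$$I\le2+C\int(G-1)_+\,d\nu\le C(Im^2)^\alpha.$$
Since $\alpha<1$, this implies $I\le Cm^{2\alpha/(1-\alpha)}$.

Fix $\delta>0$ and choose $\gamma\in(0,1)$ with $\sinh\gamma<(1+\delta)\gamma$. On the filled ellipse $\{\sin^2v:|\operatorname{Im}v|\le\gamma\}$, with foci $0$ and $1$, we have $|z|\le3$ and $|\operatorname{Im}\sqrt z|\le\sinh\gamma$. By Bernstein's theorem (Trefethen 2013, Theorem 8.2), an analytic function bounded by one on this ellipse is within $C_\gamma e^{-4n\gamma}$ of a polynomial of degree less than $2n$ on $[0,1]$.

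Apply this to $(1-G(z))/z=-\int_0^1G'(tz)\,dt$, with $n=\lceil(1+\delta)\sqrt{m/\pi}\,\rceil$ and $L=1$. From (10),
$$\Delta\le C_\gamma Im^2\exp\big(4\sqrt{m/\pi}\,\sinh\gamma-4n\gamma\big)\to0,$$
uniformly in $W$. Lemmas 5.2 and 5.4 give
$$1/\varepsilon(2,d)\le(1+o(1))\,(1+\delta)^{2\alpha}\,\Gamma(1-\alpha)\,(m/\pi)^\alpha.$$
Let $\delta\downarrow0$. ∎

### 5.3. Determination of $\varepsilon(k,d)$

*Proof of the lower bound in (ii).* The measure $\Pi_0$ shows that $1/\varepsilon(k,d)\le d^\alpha$.

Let $W$ satisfy (8). As $G(s)\ge Q_s^{\otimes d}\{\boldsymbol\infty\}=e^{-ds}$, the right side of (8) is at most $d^\alpha$. Thus $G(s)\le Cd$ for some $s\in[1,2]$. Lemma 5.3 gives
$$|G(z)|\le Cd(1+9d^5)^k\le Cd^{10k},\qquad|z|=2m.$$
Take $L=m$ and $n=\lceil10km\rceil$. The Taylor polynomial of $(1-G(z))/z$ yields $\Delta\le Cd^{10k}4^{-n}\le Cd^{-3k}$. By Lemma 5.4,
$$J(W)\le C(n^2/m)^\alpha+C\le C(k^2m)^\alpha.\qquad∎$$

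The remaining bound requires a test function. As in Linial and Nisan (1990), we use a Chebyshev-type polynomial in the number of exceedances. We compress its argument by a factor of order $\log d$. The resulting growth is cancelled by a second factor, which uses the sizes of the exceedances.

For odd $j\ge3$ define the Fejér polynomial
$$K_j(y)=\prod_{l=1}^{j-1}\Big(1-\frac y{\sin^2(l\pi/j)}\Big),\qquad K_j(\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2.$$
It is the square of a real polynomial, and
$$K_j(y)\le\frac1{1+j^2y/10}\quad(0\le y\le1),\qquad K_j(y)\le(4y)^{j-1}\quad(y\ge1).\tag{11}$$
For $y\le\sin^2(\pi/j)$, the first bound follows from the factor $l=1$. For larger $y\le 1$ it follows from $K_j(y)\le1/(j^2y)$ and $j^2y\ge4$. The second bound follows from $\cosh jt\le2^{j-1}\cosh^jt$.

Since $\prod_l\sin(l\pi/j)=j2^{1-j}$, the coefficients in $K_j(1-t)=\sum_{l<j}c_lt^l$ satisfy $\sum|c_l|\le8^j$.

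*Proof of the upper bound in (ii).* As $\varepsilon(k,d)\le1$, we can assume that $d$ is large. Put $k'=\min(k,\sqrt{d/m})$. We must show that $1/\varepsilon(k,d)\ge c(k'^2m)^\alpha$. For bounded $k'$ this follows from (i), so we assume that $k'$ exceeds a large constant.

Let $r$ be the largest even integer with $2r\le k'$, and let $j$ be the largest odd integer with $8^j\le d^{1/10}$. Then $r\asymp k'$ and $j\asymp m$. Put $n=\lfloor d/2\rfloor$ and $f(x)=\sum_{l<j}c_l1(x\ge l/j)$, so that $f(\infty)=1$. Define
$$N=\#\{i\le n:x_i\ne\infty\},\qquad Y=\frac{jN}{320n},\qquad V=\frac1n\sum_{i=n+1}^{2n}f(x_i).$$
Then $W=K_{r+1}(Y)\,V^r$ is a test function, because $r$ is even and $2r\le k$. Its two factors are independent under $E_s$, and $N$ is binomial $B(n,q)$ with $q=1-e^{-s}$.

We first bound $E_sV^r$. By (11) and $1-e^{-s/j}\ge q/j$,
$$0\le E_sV=K_j(1-e^{-s/j})\le\tau:=(1+jq/10)^{-1}.$$
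The centered variable $f(X_i)-E_sV$ is bounded by $B=2d^{1/10}$. Its variance is at most $E_s(f(X_i)-1)^2\le B^2q$. Comparing power series coefficientwise, we obtain for $0\le t\le n/B$
$$\sum_{l\ge0}\frac{t^l}{l!}\big|E_s(V-E_sV)^l\big|\le\Big(1+q\big(e^{Bt/n}-1-Bt/n\big)\Big)^n\le e^{qB^2t^2/n}.$$
Take $t=r/\tau\le rj$. For large $d$ we have $Bt\le n$, $B^2t^2/n\le r$ and $j\ge80$. The binomial theorem, with $\binom rl\le r^l/l!$ and $e^q\le1+2q$, gives
$$E_sV^r\le(\tau e^q)^r\le(1+jq/40)^{-r}.\tag{12}$$

Next, $E_sN^{l+1}\le(nq+l)E_sN^l$, as one sees by expanding $N^l$ into products of indicators. Hence
$$E_s(4Y)^r\le\frac{jq}{80}\Big(\frac{jq}{80}+\frac{jr}{80n}\Big)^{r-1}\le2^{-r}\,\frac{jq}{40}\Big(1+\frac{jq}{40}\Big)^{r-1}.\tag{13}$$

Put $R=r^2j/3200$, so that $2\le R\le n$. By (11), $K_{r+1}(Y)\le(1+RN/n)^{-1}+(4Y)^r$. If $N'$ is binomial $B(n-1,q)$, Jensen's inequality yields
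$$1-E_s\frac1{1+RN/n}=Rq\,E\frac1{1+R(1+N')/n}\ge\frac{Rq}{2+Rq}.$$
Together with (12) and (13), this implies
$$1-G(s)\ge\frac{Rq}{2+Rq}-2^{-r}\min(1,js).$$
The first term is nonnegative, and it is at least $1/3$ for $s\ge2/R$. Integration with respect to $\nu$ gives
$$J(W)\ge cR^\alpha-C2^{-r}j^\alpha\ge c(k'^2m)^\alpha,$$
because $r$ is large. Lemma 5.2 completes the proof of Theorem 5.1. ∎

The theorem has a consequence for threshold selection. If $k=o(\sqrt{d/\log d})$, then $\varepsilon(k,d)/\varepsilon(d,d)\to\infty$. All $k$-dimensional margins can then be exact logistic GPC at a threshold where formula (1) for the whole vector is negative. Checks on such margins alone cannot validate that threshold for the whole vector.

We have not determined the exact constants for $k\ge3$, nor whether the tail condition in Theorem 4.1 can be dropped.
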